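\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{\textsf{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sequential Dynamic Watermarking with\\ Exactly Noise-Independent Power Against Gain Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance-robust dynamic watermarking seeks attack detectors whose false alarm and detection rates are both unaffected by the sensor noise. We show that a randomized sequential detector can meet this goal exactly, with no model of the noise. We consider attacks that scale the true measurement by an unknown constant and add any signal that does not use the newest watermark values. The noise may be non-Gaussian, dependent and time-varying, provided that the observer residual has finite average power. We determine all noise-independent power curves: a function of the attack gain is attainable if and only if it is constant, or is continuous and polynomially bounded away from zero and one. We then show that exact fairness has no first-order cost for weak attacks. For Gaussian noise with fixed or sufficiently slowly varying unknown covariance, an exactly fair detector comes arbitrarily close to Wald's lower bound on the duration of a test that knows the covariances and faces an attack matched to them.
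\end{abstract}

\section{INTRODUCTION}

Dynamic watermarking protects a cyberphysical system by adding a private random signal to the control input and looking for that signal in the reported measurements \cite{mo,sk,hespanhol,porter}. The usual tests are calibrated to a known noise distribution. Deployed sensors differ from one another and change with their surroundings, so one test can protect different users very differently.

Olfat, Sloan, Hespanhol, Porter, Vasudevan and Aswani \cite{olfat} treated this as a problem of algorithmic fairness. They allowed the measurement noise covariance to be unknown, either fixed or slowly varying, and asked for a test that is equally powerful at all covariances. Their fairness theorem concerns the false alarm rate, for a fixed Gaussian covariance, in the limit of long windows. It leaves open whether detection rates can be equalized, whether exact equality is possible, and whether fairness survives drift.

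We answer all three questions positively for a class of attacks that contains the class in \cite{olfat}, assuming that the residual has finite average power. The detector is allowed to choose when to stop. Theorem~\ref{thm:main} characterizes the power curves that it can then realize exactly for all noise processes at once. Theorem~\ref{thm:fast} shows that, in the Gaussian setting with weak attacks and slow drift, it need hardly run longer than a test that knows the covariances.

\subsection{Fairness}

A decision rule has \emph{equalized odds} if its output is independent of a protected attribute given the true label. It has \emph{equal opportunity} if this holds for one specified label \cite{hardt}. In \cite{olfat} the attribute is the noise covariance. Here the label is the attack gain, and the attribute is the entire law of the noise and of the attacker's additive signal.

Equal opportunity under the null hypothesis is the classical requirement of exact size. Randomization provides it without a noise model, both in experimental design \cite{fisher} and in system identification \cite{campi}. Recent work studies when exact p-values and e-values exist for composite nulls and how fast they can gather evidence \cite{zrw,he}. These methods leave the power dependent on the nuisance parameters. Confidence sequences \cite{howard} can bound both error rates, but do not make them equal across noise laws.

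Exact power is harder. Dantzig \cite{dantzig} proved that no useful fixed-sample test of a normal mean has power independent of the variance. Stein \cite{stein} obtained such a test by sampling in two stages, using normality and a variance that is the same in both stages. For general i.i.d.\ noise with finite variance, the guarantees of Chow and Robbins \cite{chow} are asymptotic, and Bahadur and Savage \cite{bahadur} showed that nontrivial uniform guarantees for a mean are impossible. To our knowledge, no earlier test has a prescribed exact power curve under unknown, dependent and time-varying noise.

\subsection{Relevance of Watermarking to Fairness}

The watermark has a known distribution, and it supplies all the randomness that our proof of fairness needs. For every candidate attack gain, the detector can reconstruct what the noise would have been. It can therefore maintain a quantity that is a martingale if that candidate is correct. We start these martingales at the desired alarm probabilities and steer the whole continuum of them to a common value, which becomes the decision.

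Two ingredients are borrowed. Steering a martingale along a target is the hedging argument of game-theoretic probability \cite{shafer}. Stopping at random and passing a rescaled remainder to a later stage is a technique from Bernoulli factories \cite{keane,nacu}. A factory requires i.i.d.\ coins, and our main step is to produce such coins from data whose noise is arbitrary.

\subsection{Outline}

Sect.~\ref{sec:prelim} gives the model and explains why a bounded window does not suffice. Sect.~\ref{sec:arbitrary} characterizes the attainable power curves. Sect.~\ref{sec:gaussian} treats duration under fixed or slowly varying covariance. Sect.~\ref{sec:example} applies the results to the vehicle model of \cite{olfat}.

\section{Preliminaries}
\label{sec:prelim}

We first reduce the closed loop to a regression on the watermark, and then define fairness and a benchmark for duration.

\subsection{LTI System Model}

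The plant, observer and controller are
\begin{equation}
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n,\\
y_n&=Cx_n+z_n+v_n,\\
\hat x_{n+1}&=A\hat x_n+Bu_n+L(C\hat x_n-y_n),\\
u_n&=K\hat x_n+e_n,
\end{aligned}
\end{equation}
where $y_n\in\R^m$, the matrix $A+LC$ is Schur stable, and $v_n$ is the attack. The watermark $e_n$ is i.i.d.\ $\mathcal N(0,\Sigma_E)$ with $\Sigma_E\succ0$. We assume that the input affects the output. Let $k\ge0$ be the least integer with $H:=CA^kB\ne0$.

Let $\F_t$ be generated by the initial states, the entire sequences $w$ and $z$, the attacker's private randomness, the watermark values $e_n$ with $n\le t$, and the fresh coins tossed by the detector in its first $t$ steps. We assume that $e_t$ is independent of $\F_{t-1}$. No distribution is specified for $w$ or $z$.

\subsection{Attack Model}

A \emph{gain attack} has the form
\begin{equation}
\label{eq:attack}
v_n=\alpha(Cx_n+z_n)+g_n,
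\end{equation}
where $\alpha\in\R$ is constant and $g_n$ is $\F_{n-k-2}$-measurable. Thus $g_n$ may be any function of the noises, of earlier measurements, and of watermark values that reached the output before time $n$. The attacks in \cite{hespanhol,olfat} take $g_n$ to be the output of a Gaussian simulator. Replay with any positive delay has $\alpha=-1$. Honest operation has $\alpha=0$ and $g=0$.

For $t\ge1$, define the residual $R_t=y_{t+k+1}-C\hat x_{t+k+1}$.

\begin{lemma}
\label{lem:reduce}
Under (\ref{eq:attack}),
\begin{equation}
\label{eq:model}
R_t=\alpha He_t+N_t,\qquad N_t\text{ is }\F_{t-1}\text{-measurable}.
\end{equation}
Every such sequence $N_t$ arises from some choice of $g$.
\end{lemma}

\begin{proof}
By induction, $x_t$ and $\hat x_t$ are $\F_{t-1}$-measurable. By the definition of $k$, the vector $Cx_{t+k+1}$ equals $CA^{k+1}x_t+H(K\hat x_t+e_t)$ plus a function of $w$. Hence $v_{t+k+1}-\alpha He_t$ and all earlier $v_n$ are $\F_{t-1}$-measurable. For $\delta_n=\hat x_n-x_n$ we have
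\begin{equation}
\label{eq:delta}
\begin{aligned}
\delta_{n+1}&=(A+LC)\delta_n-w_n-L(z_n+v_n),\\
y_n-C\hat x_n&=z_n+v_n-C\delta_n.
\end{aligned}
\end{equation}
This gives (\ref{eq:model}). The last claim holds because $g_{t+k+1}$ enters $N_t$ additively.
\end{proof}

A \emph{scenario} specifies $\alpha$, the law of the initial states and noises, and the rule for $g$. It is \emph{admissible} if
\begin{equation}
\label{eq:power}
\textstyle\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|R_t|^2<\infty\quad\text{a.s.}
\end{equation}
The same condition on $N_t$ is equivalent. The detector is not given a bound on this limit.

\subsection{Windowed and Sequential Detectors}

A \emph{detector} reads $(e_t,R_t)$ at step $t$, may toss coins, and at a stopping time $\tau$ outputs $1$ (alarm) or $0$. It is \emph{exactly fair with power curve} $\beta:\R\to[0,1]$ if, in every admissible scenario,
\begin{equation}
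\Prob(\tau<\infty)=1,\qquad \Prob(\text{alarm})=\beta(\alpha).
\end{equation}
In particular, its false alarm rate is $\beta(0)$.

To measure duration we use the following \emph{Gaussian setting}. The variables $\delta_0,w_n,z_n$ are independent centered Gaussians. The law of $\delta_0$ is fixed, and $w_n$ has covariance $\Sigma_W\succ0$. The covariances $\Sigma_{Z_n}$ of $z_n$ form a deterministic path in a known compact set $\Omega$ of positive definite matrices. The \emph{drift} of the path is $\xi=\sup_n\|\Sigma_{Z_{n+1}}-\Sigma_{Z_n}\|$.

Without attack, $R$ is then Gaussian and independent of $e$. Write $R_t=m_t+\nu_t$, where $m_t$ is the conditional mean given $R_1,\dots,R_{t-1}$, and the innovations $\nu_t\sim\mathcal N(0,S_t)$ are independent. By Lemma~\ref{lem:reduce} there is a \emph{matched attack} with gain $\alpha$ under which
\begin{equation}
\label{eq:matched}
R_t=m_t+\nu_t+\alpha He_t,
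\end{equation}
with $m_t$ the same linear function of past residuals. Let $\Prob_\alpha$ be this law, so that $\Prob_0$ describes honest operation. Put
\begin{equation}
I_t=\operatorname{tr}(H^\T S_t^{-1}H\Sigma_E),\qquad J_n=\textstyle\sum_{t\le n}I_t.
\end{equation}
Each step contributes $\alpha^2I_t/2$ to the Kullback--Leibler divergence between $\Prob_0$ and $\Prob_\alpha$, in either direction.

Suppose a detector stops a.s.\ and has error probabilities at most $\gamma_0,\gamma_1\in(0,\frac12)$ under $\Prob_0,\Prob_s$. Wald's inequality \cite{wald} states that
\begin{equation}
\label{eq:wald}
\begin{aligned}
\tfrac12s^2\,\E_0J_\tau&\ge\kl(\gamma_0,1-\gamma_1),\\
\tfrac12s^2\,\E_sJ_\tau&\ge\kl(1-\gamma_1,\gamma_0),
\end{aligned}
\end{equation}
where $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. This holds even if the detector knows the covariance path and makes no attempt to be fair.

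Dantzig's argument \cite{dantzig} shows that an unbounded stopping time is needed, even for a very small set of covariances.

\begin{lemma}
\label{lem:window}
Let $\Sigma_{Z_n}\equiv\Sigma_0+\theta\Sigma_1$ with $\Sigma_0,\Sigma_1\succ0$. Suppose a detector has $\tau\le\ell$, and its alarm probabilities under $\Prob_0$ and $\Prob_\alpha$ are each constant for $\theta$ in an open subinterval of $(0,\infty)$. Then the two constants are equal.
\end{lemma}

\begin{proof}
Under either law, $(e_t,R_t)_{t\le\ell}$ is Gaussian with a nonsingular covariance that is real analytic in $\theta>0$. Both alarm probabilities are therefore analytic, and hence constant on $(0,\infty)$. Since $S_t\succeq\theta\Sigma_1$, the divergence $\alpha^2J_\ell/2$ tends to zero as $\theta\to\infty$. Pinsker's inequality finishes the proof.
\end{proof}

\section{Exactly Fair Dynamic Watermarking}

We first construct fair detectors for all admissible scenarios. We then add a first phase that makes them efficient in the Gaussian setting.

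\subsection{Arbitrary Unknown Noise}
\label{sec:arbitrary}

Choose a vector $c$ with $c^\T H\Sigma_EH^\T c=1$. Multiplying (\ref{eq:model}) by $c^\T$ gives the scalar model
\begin{equation}
\bar R_t=\alpha\bar e_t+\bar N_t,\qquad \bar e_t\sim\mathcal N(0,1).
\end{equation}

The detector maintains a function $M(a)$, the probability with which it must still output $1$ if the gain is $a$. For $0<h\le1$, let $\|\cdot\|_h$ be the supremum norm on the strip $|\im a|<h$. For $0<d\le\frac14$, let $\M(h,d)$ be the set of functions that are holomorphic on this strip, are real on $\R$, and satisfy
\[
\|M-\tfrac12\|_h\le\tfrac12-d.
\]
By Cauchy's estimate, a bounded holomorphic function on a strip that maps $\R$ into a compact subset of $(0,1)$ belongs to some $\M(h,d)$. We use holomorphic functions because dividing out a real zero does not require a narrower strip. The same correction can then be repeated indefinitely.

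\begin{lemma}
\label{lem:settle}
There is a procedure \textsc{Settle} with the following properties. It starts at a finite stopping time $\varsigma$, and is given $h$, $d$ and $M\in\M(h,d)$, all known at that time.

(i) In every scenario, the conditional probabilities given $\F_\varsigma$ of outputting $1$ and $0$ are at most $M(\alpha)$ and $1-M(\alpha)$. In an admissible scenario it stops a.s., so both are equalities.

(ii) Suppose $(\bar N_t)$ is centered Gaussian and all its finite covariance matrices have norm at most $\bar c$. Then the duration is at most $Y+O(T_*+\sqrt\varsigma+1)$. Here $\E[Y|\F_\varsigma]\le c(d,\bar c)h^{-2}$, and $T_*$ is a function of $(\bar N_t)$ with $\E T_*=O(1)$.
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ and $O(\cdot)$ hide absolute constants.

\emph{Step 1: the procedure.} We run stages $j=j_0,j_0+1,\dots$, where $j_0\ge1$ depends only on $d$. In stage $j$, set
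\[
T=16^j\lceil h^{-2}\rceil,\quad \Lambda=4^j,\quad \sat(x)=\Lambda\tanh(x/\Lambda).
\]
Let $\sigma(e)=\operatorname{sign}(e)\mathbf 1\{|e|\le1\}$, and read any product with $\sigma(e)=0$ as zero. Define
\[
F(x)=\E[\sigma(\bar e)\sat(x\bar e)],\qquad \bar e\sim\mathcal N(0,1).
\]
On $|\im x|\le1$ we have $|F|\lesssim\Lambda$, $|F'|\lesssim1$, and
\begin{equation}
\label{eq:F}
|F(x)|\gtrsim\min(\Lambda,|x|).
\end{equation}
To see (\ref{eq:F}), rescale to $\Lambda=1$. On this strip, the real and imaginary parts of $\tanh x$ have the signs of those of $x$. So $F$ vanishes only at $0$. Moreover $F'(0)>0$, and $|F(x)|\to\Prob(|\bar e|\le1)$ as $|\re x|\to\infty$.

A stage lasts $2T$ steps. Its first half is used to compute $\hat\alpha=\sum\bar e_t\bar R_t/\sum\bar e_t^2$. Number the steps of the second half $1,\dots,T$. With $M$ the function at the start of the stage, put
\begin{equation}
\begin{aligned}
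Q(a)&=\frac{M(a)-M(\hat\alpha)}{F(a-\hat\alpha)},\\
\psi_t(a)&=\sigma(\bar e_t)\sat(\bar R_t-a\bar e_t),\\
M_n(a)&=\textstyle M(a)+T^{-1}Q(a)\sum_{t\le n}\psi_t(a).
\end{aligned}
\end{equation}
The singularity of $Q$ is removable. We can write
\begin{equation}
\label{eq:track}
\begin{aligned}
M_n&=(1-\tfrac nT)M+\tfrac nTM(\hat\alpha)+\Err_n,\\
\Err_n(a)&=\textstyle T^{-1}Q(a)\sum_{t\le n}\big(\psi_t(a)+F(a-\hat\alpha)\big).
\end{aligned}
\end{equation}
The function $\Err_n$ is known to the detector. At the first $n$ with $\|\Err_n\|_h>2^{-j}$, the stage \emph{fails}. We then wait until it ends and pass $M_n$ to the next stage.

If the stage does not fail, let $q=2^{2-j}$. With probability $q$, pass $\frac12+\Err_T/q$ to the next stage. Otherwise stop, and output $1$ with probability
\begin{equation}
\label{eq:output}
(M(\hat\alpha)-q/2)/(1-q).
\end{equation}

\emph{Step 2: the martingale.} The Schwarz lemma gives $|M(a)-M(\hat\alpha)|\le\min(1,|a-\hat\alpha|/h)$. With (\ref{eq:F}), this yields
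\begin{equation}
\label{eq:Q}
|Q(a)|\lesssim1/h,\qquad |Q(a)|\min(\Lambda,|a-\hat\alpha|)\lesssim1.
\end{equation}
Each increment of $\Err_n$ thus has norm $\lesssim\Lambda/(hT)\le4^{-j}$, whatever the data. Choose $j_0$ so that this norm is at most $2^{-j}$ for all $j\ge j_0$, and so that $2^{2-j_0}\le d/2$.

By (\ref{eq:track}), the distance of the current function from $\frac12$ grows by at most $2^{1-j}$ during stage $j$. A stage that does not fail resets it to at most $\frac14$. The function therefore always lies in $\M(h,d/2)$, and (\ref{eq:output}) lies in $[0,1]$.

At the true gain, $\psi_t(\alpha)=\sigma(\bar e_t)\sat(\bar N_t)$ has conditional mean zero. The randomization at the end of a stage also preserves the mean, because
\[
q(\tfrac12+\Err_T/q)+M(\hat\alpha)-q/2=M_T.
\]
So the current function evaluated at $\alpha$, replaced by the output bit upon stopping, is a martingale in $[0,1]$. This proves the two inequalities in (i).

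\emph{Step 3: a quiet stage usually ends the procedure.} Fix $P\ge1$. Call an interval of steps \emph{quiet} if the mean of $\bar N_t^2$ over it is at most $P^2$. We claim that, conditionally on the start of stage $j$,
\begin{equation}
\label{eq:quiet}
\Prob(\text{the stage is quiet and not the last})\lesssim P2^{-j}.
\end{equation}

For real $N$ and $|\im y|\le1$, integrating $\sat'(u-y)-\sat'(u)$ over $u$ from $0$ to $N$ gives
\[
|\sat(N-y)-\sat(N)+\sat(y)|\lesssim\frac{|N|}{\Lambda}\min(\Lambda,|y|).
\]
Put $x=a-\alpha$. Since $\bar R_t-a\bar e_t=\bar N_t-x\bar e_t$, we obtain
\begin{multline}
\label{eq:split}
\psi_t(a)+F(a-\hat\alpha)=\psi_t(\alpha)+\big[F(x)-\sigma(\bar e_t)\sat(x\bar e_t)\big]\\
+O\big(|\hat\alpha-\alpha|+\Lambda^{-1}|\bar N_t|\min(\Lambda,|x|)\big).
\end{multline}
The function $u\mapsto\mathbf 1\{u\le1\}\sat(xu)$ on $[0,\infty)$ has total variation $\lesssim\min(\Lambda,|x|)$, because $|\tanh'(y)|\lesssim e^{-2|\re y|}$. Integration by parts bounds the sum of the first $n$ brackets in (\ref{eq:split}) by $O(\min(\Lambda,|x|)V_n)$, where
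\[
\textstyle V_n=\sup_u\big|\sum_{t\le n}\big(\mathbf 1\{|\bar e_t|\le u\}-\Prob(|\bar e|\le u)\big)\big|.
\]
Define
\begin{multline*}
W=\frac{|\hat\alpha-\alpha|}{h}+\frac{1}{hT}\max_{n\le T}\Big|\sum_{t\le n}\psi_t(\alpha)\Big|\\
+\frac1T\max_{n\le T}V_n+\frac{1}{\Lambda T}\sum_{t\le T}|\bar N_t|.
\end{multline*}
If $W\le1$, then $|\hat\alpha-\alpha|\le h$, and (\ref{eq:Q}) gives $|Q(a)|\min(\Lambda,|x|)\lesssim1$. In that case $\max_n\|\Err_n\|_h\lesssim W$.

To bound $W$, replace $\bar N_t$ by zero from the first step at which its cumulative sum of squares in the stage exceeds $2TP^2$. The modified sequence is still predictable, and is unchanged on a quiet stage. For this sequence, each term of $W$ has conditional mean $\lesssim P4^{-j}$:
\begin{itemize}
\item For the first, use $\hat\alpha-\alpha=\sum\bar e_t\bar N_t/\sum\bar e_t^2$. The numerator has second moment at most $2TP^2$, and $\E(\sum\bar e_t^2)^{-2}\lesssim T^{-2}$. Apply Cauchy--Schwarz and $h\sqrt T\ge4^j$.
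\item For the second, use $|\psi_t(\alpha)|\le|\bar N_t|$ and Doob's inequality.
\item For the third, $V_n$ is a submartingale, and $\E V_T^2\lesssim T$ by the Dvoretzky--Kiefer--Wolfowitz inequality \cite{dkw}.
\item The fourth is at most $2P/\Lambda$.
\end{itemize}
By Markov's inequality, the stage is quiet and fails with probability $\lesssim P2^{-j}$. Adding $q$ proves (\ref{eq:quiet}).

\emph{Step 4: termination.} The stage lengths grow geometrically. Under (\ref{eq:power}), there is a.s.\ an integer $P$ for which all sufficiently late stage intervals are quiet. For each $P$, (\ref{eq:quiet}) gives probability zero to the event that this happens and the procedure never stops. This completes (i).

\emph{Step 5: duration.} Under the hypothesis of (ii), the Chernoff bound for $\chi^2$ variables gives a $P=P(\bar c)$ such that any fixed interval of length $\ell$ is quiet with probability at least $1-e^{-\ell}$. Let $T_*$ be the largest $\ell$ for which a nonquiet interval of length $\ell$ starts by step $\ell^2$, or zero if there is none. Then $\E T_*\le\sum_\ell\ell^3e^{-\ell}$.

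A stage of length $\ell$ starts by step $\varsigma+\ell$. If it is not quiet, then $\ell\le T_*+\sqrt\varsigma+1$. Hence the first five stages, together with the stages that have a nonquiet stage among their five predecessors, take total time
\[
O(16^{j_0}h^{-2}+T_*+\sqrt\varsigma+1).
\]
Every other stage follows five quiet stages, none of which ended the procedure. By (\ref{eq:quiet}), the total length of these stages has conditional mean $\lesssim\sum_j16^jh^{-2}(P2^{-j})^5\lesssim P^5h^{-2}$.
\end{proof}

Lemma~\ref{lem:settle} handles curves that are bounded away from $0$ and $1$. One more observation lets the curve approach both.

\begin{lemma}
\label{lem:coin}
Let $p(a)=\frac12+\frac1\pi\arctan a$. There is a procedure that satisfies Lemma~\ref{lem:settle}(i) with $p$ in place of $M$.
\end{lemma}

\begin{proof}
Read one pair $(\bar e_t,\bar R_t)$, and set $G=\exp(-\bar R_t^2)$ and
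\[
\bar G(a)=\frac{1}{\sqrt{1+2a^2}}\exp\Big(-\frac{(\bar R_t-a\bar e_t)^2}{1+2a^2}\Big).
\]
A Gaussian integral shows that $\E[G|\F_{t-1}]=\bar G(\alpha)$. Therefore
\[
M=p+\tfrac12(\tfrac12-p)(G-\bar G)
\]
satisfies $\E[M(\alpha)|\F_{t-1}]=p(\alpha)$.

For all data, $M$ is holomorphic and bounded on $|\im a|<\frac12$. On $\R$ we have $\min(p,1-p)\ge1/(\pi\sqrt{1+a^2})>\bar G/4$, so $0<M<1$. The limits of $M$ at $-\infty$ and $+\infty$ are $G/4$ and $1-G/4$. Thus $M\in\M(2^{-i},2^{-i})$ for some least integer $i\ge2$. Apply \textsc{Settle}.
\end{proof}

We use the following theorem of Keane and O'Brien \cite{keane}. Let $f:(0,1)\to(0,1)$ be continuous, and suppose that $\min(f(p),1-f(p))\ge\min(p,1-p)^n$ for some $n$ and all $p$. Then there is an algorithm that, given i.i.d.\ coins of any unknown bias $p\in(0,1)$, stops a.s.\ and outputs a coin of bias $f(p)$.

\begin{theorem}
\label{thm:main}
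A function $\beta:\R\to[0,1]$ is the power curve of a detector that is exactly fair over all admissible scenarios if and only if either $\beta$ is constant, or $\beta$ is continuous and
\begin{equation}
\label{eq:poly}
\min\{\beta(\alpha),1-\beta(\alpha)\}\ge c_0(1+|\alpha|)^{-r}\quad\text{for all }\alpha
\end{equation}
for some $c_0>0$ and $r<\infty$.
\end{theorem}

\begin{proof}
A constant curve needs no data. Suppose that $\beta$ is continuous and satisfies (\ref{eq:poly}). Run the procedure of Lemma~\ref{lem:coin} repeatedly. In an admissible scenario, each output equals $1$ with conditional probability $p(\alpha)$ given everything before it. The outputs are therefore i.i.d. Since $\min(p,1-p)\le\min(\frac12,1/(\pi|\alpha|))$, the function $f=\beta\circ p^{-1}$ satisfies the hypothesis of Keane and O'Brien. Their algorithm gives the detector.

Conversely, take an exactly fair detector with a nonconstant curve $\beta$. First let $N_t$ be i.i.d.\ $\mathcal N(0,I)$. The probability of stopping by step $n$ with a given output is continuous in $\alpha$. Both $\beta$ and $1-\beta$ are increasing limits of such functions, so both are lower semicontinuous. Hence $\beta$ is continuous.

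Since $\beta\not\equiv0$, there are an $n$ and a bounded set $\mathcal D$ of values of $(e_t,R_t)_{t\le n}$, of positive Lebesgue measure, on which the detector alarms by step $n$ with probability bounded below. For gain $\alpha$, now let $N_t$ be i.i.d.\ $\mathcal N(0,(1+\alpha^2)I)$. This scenario is admissible. Its data density on $\mathcal D$ is at least a constant times $(1+\alpha^2)^{-mn/2}$, and so is $\beta(\alpha)$. The same argument applies to $1-\beta$.
\end{proof}

\begin{remark}
\label{rem:scope}
Condition (\ref{eq:power}) is used only for termination. It can fail, for instance when an attack destabilizes the loop. By Lemma~\ref{lem:settle}(i), each finite string of coins still has at most its ideal probability. Our detector then outputs $1$ with probability at most $\beta(\alpha)$, and $0$ with probability at most $1-\beta(\alpha)$.
\end{remark}

\begin{remark}
An attack with $\alpha=0$ raises an alarm with probability $\beta(0)$. An injected signal that is independent of the watermark is indistinguishable from a noisier sensor, so detecting it requires assumptions on the noise.
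\end{remark}

The theorem also gives an estimator whose error law is known exactly, as Stein's procedure does for i.i.d.\ normal data.

\begin{corollary}
For every $\Delta>0$ there is a sequential estimator $\tilde\alpha$ such that, in every admissible scenario, $(\tilde\alpha-\alpha)/\Delta$ is distributed as a standard Cauchy variable plus an independent uniform variable on $[-\frac12,\frac12]$.
\end{corollary}

\begin{proof}
Let $Z$ be standard Cauchy. Enumerate the integers, and let $p_i(\alpha)$ be the probability that $\alpha/\Delta+Z$ rounds to the $i$th one. Each $p_i$ is continuous and at least a constant times $(1+|\alpha|)^{-2}$. The function $p_i/(1-\sum_{j<i}p_j)$ is continuous and lies between $p_i$ and $1-p_{i+1}$, so Theorem~\ref{thm:main} provides a coin with this bias. Tossing these coins until the first success samples the rounded value exactly.

Draw $U$ uniformly from $[-\frac12,\frac12]$, and apply this sampler to $R_t+\Delta UHe_t$. Its output $D$ is distributed as the rounding of $\alpha/\Delta+U+Z$. The rounding error is uniform and independent of $Z$, so $\tilde\alpha=\Delta(D-U)$ has the stated law.
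\end{proof}

\subsection{Fixed or Slowly Varying Unknown Covariance}
\label{sec:gaussian}

We now approach the bounds (\ref{eq:wald}) while keeping exact fairness in all admissible scenarios. The first step is to predict the residual without knowing the covariance path.

\begin{lemma}
\label{lem:predict}
In the Gaussian setting there are $c_1,c_2>0$, independent of the path, with $c_1I\preceq S_t\preceq c_2I$. Under $\Prob_\alpha$ with $|\alpha|\le1$, the sequence $(N_t)$ is centered Gaussian with uniformly bounded covariance matrices.

Moreover, for each $\varrho>0$ there are $\xi_0,s_1,t_0>0$ and functions $\tilde m_t,\tilde S_t$ of $R_1,\dots,R_{t-1}$, with $c_1I\preceq\tilde S_t\preceq c_2I$, such that the following holds. Uniformly over drift $\xi\le\xi_0$ and $|\alpha|\le s_1$, the variables $\tilde m_t-m_t$ are bounded in $L^4(\Prob_\alpha)$, and
\[
\|\tilde m_t-m_t\|_{L^2}+\|\tilde S_t-S_t\|_{L^2}\le\varrho\quad\text{for }t\ge t_0.
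\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the covariance of $(R_1,\dots,R_t)$ under $\Prob_0$. By (\ref{eq:delta}) and Schur stability, its blocks decay geometrically away from the diagonal, so $\Gamma\preceq c_2I$. The choice $\delta_0=0$, $w_n=-Lz_n$ makes the residual equal to $z_n$. The map from noises to residuals thus has a uniformly bounded right inverse, which gives $\Gamma\succeq c_1I$. The Schur complement $S_t$ obeys the same bounds.

It follows that the linear map from innovations to residuals is uniformly bounded. By (\ref{eq:matched}), the residual covariance under $\Prob_\alpha$ is $\Gamma+O(\alpha^2)$ in operator norm. The claim about $N_t=R_t-\alpha He_t$ follows.

The matrix $\Gamma^{-1}$ is uniformly approximable by polynomials in $\Gamma$, and $\Gamma$ is uniformly approximable by banded matrices. Hence so is $\Gamma^{-1}$. Its last block row maps $(R_1,\dots,R_t)$ to $S_t^{-1}(R_t-m_t)$. Therefore the best linear predictor under $\Prob_0$ from the last $r$ residuals, and its error covariance, approximate $m_t$ in $L^2(\Prob_\alpha)$ and $S_t$ uniformly as $r\to\infty$. Fix $r$ so that the total error is at most $\varrho/2$.

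The coefficients and error covariance of this predictor are Lipschitz functions of the covariance $\Gamma_t$ of $(R_{t-r},\dots,R_t)$, on the convex set $\{c_1I\preceq\Gamma_t\preceq c_2I\}$. By (\ref{eq:delta}), $\|\Gamma_{t+1}-\Gamma_t\|=O_r(\xi+\lambda^t)$ for some $\lambda<1$. Estimate $\Gamma_t$ by averaging the preceding $\ell$ outer products and projecting onto that convex set. Moment bounds for Gaussian quadratic forms give an $L^4$ error of
\[
O_r(\ell^{-1/2}+\ell\xi+\alpha^2+\lambda^{t-\ell}).
\]
Define $\tilde m_t,\tilde S_t$ from this estimate, using $0$ and $c_1I$ until it is available. Choose $\ell$ large, and then $\xi_0,s_1,t_0$. Cauchy--Schwarz gives the $L^2$ bound. The $L^4$ bound holds because the estimated coefficients are bounded.
\end{proof}

Our detector imitates Wald's sequential probability ratio test of gain $0$ against gain $s>0$. It has small parameters $d,\eta,\varrho$ and a large parameter $\kappa\ge\eta^{-3}$. Let $d<\min(\gamma_0,\gamma_1,\frac14)$, put $\gamma_i'=(\gamma_i-d)/(1-2d)$, and define
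\[
b_0=\log\frac{1-\gamma_0'}{\gamma_1'},\qquad b_1=\log\frac{1-\gamma_1'}{\gamma_0'},
\]
\begin{equation}
U(x,\mu)=d+(1-2d)\frac{1-e^{(1-2\mu)(x+b_0)}}{1-e^{(1-2\mu)(b_0+b_1)}}.
\end{equation}
For $x\in[-b_0,b_1]$ and real $\mu$, the fraction is the probability that Brownian motion with drift $\mu-\frac12$, started at $x$, leaves this interval at $b_1$. Direct calculation gives
\begin{equation}
\label{eq:U}
\begin{gathered}
U_{xx}=(1-2\mu)U_x,\\
U(0,0)=\gamma_0,\qquad U(0,1)=1-\gamma_1.
\end{gathered}
\end{equation}
Choose $h_0\le1$ so that, for $x\in[-b_0,b_1]$, the functions $U(x,\cdot)$ are holomorphic and uniformly bounded on $|\im\mu|\le2h_0$ and belong to $\M(h_0,d/2)$.

From now on $\mu=a/s$, and $\|\cdot\|$ is the supremum norm on $|\im\mu|<h_0$. The target curve and a localizing weight are
\[
\beta(a)=U(0,\mu),\qquad \omega(a)=e^{-\mu^2/\kappa^2}.
\]

\emph{First phase.} Let $\Lambda=s^{-1/4}$ and $\sat(x)=\Lambda\tanh(x/\Lambda)$. With $\iota_t=(He_t)^\T\tilde S_t^{-1}He_t$, define
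\[
\psi_t(a)=\mathbf 1\{\iota_t\le\Lambda\}\sat\big((He_t)^\T\tilde S_t^{-1}(R_t-\tilde m_t)-a\iota_t\big).
\]
Starting from $X_0=0$ and $M_0=\beta$, update
\begin{equation}
\begin{aligned}
X_t&=X_{t-1}+s\psi_t(s/2),\\
M_t(a)&=M_{t-1}(a)+s\,\omega(a)U_x(X_{t-1},\mu)\psi_t(a),\\
\Err_t&=M_t-(1-\omega)\beta-\omega U(X_t,\mu).
\end{aligned}
\end{equation}
The phase ends at the first step $\tau_0$ at which $X_t\notin(-b_0,b_1)$, or $\|\Err_t\|>\eta^2$, or $t\ge1/(\eta s^2)$. We call the first of these events an \emph{exit}.

\emph{Second phase.} If there is no exit, apply \textsc{Settle} to $M_{\tau_0}$. After an exit, let $\phi=1-d$ if $X_{\tau_0}\ge b_1$, and $\phi=d$ otherwise. Put
\begin{equation}
\chi=\eta+(1-2\eta)\omega,\qquad \tilde M=\phi+\frac{M_{\tau_0}-\phi}{1-\chi}.
\end{equation}
Apply \textsc{Settle} to $\chi$. If it returns $1$, alarm with probability $\phi$. If it returns $0$, output the result of \textsc{Settle} applied to $\tilde M$.

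The call on $\chi$ is short because $\chi$ varies slowly. The call on $\tilde M$ is longer, but is rarely made when the gain is $0$ or $s$.

\begin{lemma}
\label{lem:fair}
Let $\eta$ be small enough in terms of $d$, and let $s$ be small enough in terms of $d,\eta,\kappa$. Then, for all data, $M_{\tau_0}$ and (after an exit) $\tilde M$ belong to $\M(h_0s,d/4)$. Also $\chi\in\M(c_3\eta\kappa s,\eta/2)$ for an absolute constant $c_3>0$. With these parameters in \textsc{Settle}, the detector is exactly fair with power curve $\beta$.
\end{lemma}

\begin{proof}
On the strip, $\psi_t$ and its first two derivatives are $O(\Lambda)$ for all data. For bounded $x$, the $x$-derivatives of $U$ grow at most exponentially in $|\mu|$, and $\omega$ absorbs this growth. Expand $\psi_t$ about $s/2$ and $U$ about $X_{t-1}$. By (\ref{eq:U}),
\begin{multline}
\label{eq:taylor}
\Err_t-\Err_{t-1}=s^2\omega\,(\mu-\tfrac12)U_x(X_{t-1},\mu)\\
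\times\big[\psi_t(s/2)^2+\psi_t'(s/2)\big]+O(s^3\Lambda^3)
\end{multline}
in norm, with constants independent of $s$ and the data. The increments of $\Err_t$ and of $X_t$ therefore tend to zero uniformly as $s\to0$.

Let $\bar X$ be the point of $[-b_0,b_1]$ nearest to $X_{\tau_0}$. For small $s$,
\begin{equation}
\label{eq:end}
M_{\tau_0}=(1-\omega)\beta+\omega U(\bar X,\mu)+\Err',\quad\|\Err'\|\le2\eta^2.
\end{equation}
For $|\im\mu|\le\kappa$, the weight $\omega$ is within $O(|\im\mu|/\kappa)$ of its value at $\re\mu$, which lies in $[0,1]$. This proves the claims about $M_{\tau_0}$ and $\chi$.

After an exit, $U(\bar X,\mu)=\phi$, and so
\[
\tilde M=\phi+\frac{1-\omega}{1-\chi}(\beta-\phi)+\frac{\Err'}{1-\chi}.
\]
On $\R$, the ratio $(1-\omega)/(1-\chi)$ lies in $[0,1/(1-\eta)]$. On the strip, $|1-\chi|\ge\eta/2$, and the ratio differs from its value at $\re\mu$ by $O(1/(\kappa\eta^2))=O(\eta)$. Thus $\tilde M$ is pointwise within $O(\eta)$ of a convex combination of $\phi$ and $\beta$. This proves the claim about $\tilde M$.

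In any scenario, the argument of $\sat$ in $\psi_t(\alpha)$ equals $(He_t)^\T\tilde S_t^{-1}(N_t-\tilde m_t)$. So $\psi_t(\alpha)$ is odd in $e_t$ given $\F_{t-1}$, and $M_t(\alpha)$ is a martingale. Since $\tau_0$ is bounded, $\E M_{\tau_0}(\alpha)=\beta(\alpha)$. Finally, $\chi\phi+(1-\chi)\tilde M=M_{\tau_0}$. By Lemma~\ref{lem:settle}(i), in an admissible scenario the second phase stops a.s.\ and alarms with conditional probability $M_{\tau_0}(\alpha)$.
\end{proof}

\begin{theorem}
\label{thm:fast}
Fix the system and the Gaussian setting, except for the covariance path in $\Omega$. Let $\gamma_0,\gamma_1\in(0,\frac12)$ and $\varepsilon>0$. There are $s_0,\xi_0>0$ such that, for every $0<|s|\le s_0$, one detector has both of the following properties.

(i) It is exactly fair over all admissible scenarios. Its power curve is monotone, with $\beta(0)=\gamma_0$ and $\beta(s)=1-\gamma_1$.

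(ii) For every covariance path with drift at most $\xi_0$,
\begin{equation}
\label{eq:upper}
\begin{aligned}
\tfrac12s^2\,\E_0J_\tau&\le\kl(\gamma_0,1-\gamma_1)+\varepsilon,\\
\tfrac12s^2\,\E_sJ_\tau&\le\kl(1-\gamma_1,\gamma_0)+\varepsilon.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Replacing $e_t$ by $-e_t$ if necessary, assume $s>0$. Part (i) follows from Lemma~\ref{lem:fair} and (\ref{eq:U}). The curve is monotone because the exit probability increases with the Brownian drift.

For (ii), work under $\Prob_\alpha$ with $\alpha\in\{0,s\}$. We fix the parameters in the order $d,\eta,\kappa,\varrho,s$, and take $\xi_0$ from Lemma~\ref{lem:predict}. Write $o(1)$ for a quantity that, for fixed $d,\eta,\kappa$, is made arbitrarily small by taking $\varrho$ and then $s$ small, uniformly over paths. Constants in $O_d(\cdot)$ do not depend on $\eta,\kappa,\varrho,s$.

\emph{The tracking error is small.} Put
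\[
\zeta_t=(He_t)^\T S_t^{-1}\nu_t,\qquad\iota_t^*=(He_t)^\T S_t^{-1}He_t.
\]
Given the past data, both $\zeta_t^2$ and $\iota_t^*$ have mean $I_t$ and bounded variance. Let $t\ge t_0$ and $a\in[0,s]$. By Lemma~\ref{lem:predict}, the argument of $\sat$ in $\psi_t(a)$ is within $O(\varrho+s)$ of $\zeta_t$ in $L^2$, and $\iota_t$ is within $O(\varrho)$ of $\iota_t^*$. Both that argument and $\iota_t$ are bounded in $L^4$ for all $t$.

For real $x$ we have $|\sat(x)-x|\le x^2/\Lambda$ and $|\sat'(x)-1|\le|x|/\Lambda$. Since $\Lambda\to\infty$, it follows that, uniformly for $t\ge t_0$,
\begin{equation}
\label{eq:approx}
\E|\psi_t(s/2)^2-\zeta_t^2|+\E\sup_{a\in[0,s]}|\psi_t'(a)+\iota_t^*|=o(1).
\end{equation}
The first $t_0$ steps contribute $o(1)$ to all sums below.

Sum (\ref{eq:taylor}) over at most $\lceil1/(\eta s^2)\rceil$ steps. The remainders total $o(1)$, because $s\Lambda^3\to0$. By (\ref{eq:approx}), replacing the bracket by $\zeta_t^2-\iota_t^*$ costs $o(1)$ in expected maximal norm.

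What remains is a martingale, for the filtration of the data, in the Hilbert space of square-integrable holomorphic functions on $|\im\mu|<2h_0$. Its second moment is at most a constant times $s^4\cdot s^{-2}$. By the mean value property, the Hilbert norm dominates a multiple of $\|\cdot\|$. Doob's inequality gives
\begin{equation}
\label{eq:small}
\textstyle\E\max_{t\le\tau_0}\|\Err_t\|=o(1).
\end{equation}

\emph{The first phase meets Wald's bound.} The variables $\psi_t(\alpha)$ are martingale differences. Using (\ref{eq:approx}),
\begin{equation}
\label{eq:identity}
\begin{aligned}
\E X_{\tau_0}&=\textstyle s\,\E\sum_{t\le\tau_0}\big(\psi_t(s/2)-\psi_t(\alpha)\big)\\
&=s(\alpha-s/2)\,\E J_{\tau_0}+o(1).
\end{aligned}
\end{equation}
The variable $X_{\tau_0}$ is bounded, and $I_t$ is bounded above and away from zero. Hence $s^2\E\tau_0=O_d(1)$. Markov's inequality and (\ref{eq:small}) now give
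\begin{equation}
\label{eq:noexit}
\Prob(\text{no exit})=O_d(\eta)+o(1).
\end{equation}

Take expectations in (\ref{eq:end}) at $a=\alpha$. Since $\omega(\alpha)\ge1/e$, we get $\E U(\bar X,\alpha/s)=\beta(\alpha)+O(\eta^2)$. So, up to $O_d(\eta)+o(1)$, the probability of an upper exit is $\gamma_0'$ under $\Prob_0$ and $1-\gamma_1'$ under $\Prob_s$. Substituting the values of $b_0,b_1$ in (\ref{eq:identity}) yields
\begin{equation}
\label{eq:first}
\begin{aligned}
\tfrac12s^2\,\E_0J_{\tau_0}&=\kl(\gamma_0',1-\gamma_1')+O_d(\eta)+o(1),\\
\tfrac12s^2\,\E_sJ_{\tau_0}&=\kl(1-\gamma_1',\gamma_0')+O_d(\eta)+o(1).
\end{aligned}
\end{equation}

\emph{The second phase is short.} Lemma~\ref{lem:predict} allows us to apply Lemma~\ref{lem:settle}(ii). The call on $\chi$ has mean duration at most $c(\eta)(\kappa s)^{-2}+o(1)s^{-2}$. Here the last term covers $T_*+\sqrt\varsigma+1$, since the starting time has mean of order $s^{-2}$. The same holds for the starting times of the other calls.

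The call on $\tilde M$ is made with probability at most $1-\chi(\alpha)\le\eta+\kappa^{-2}\le2\eta$. The call on $M_{\tau_0}$ is made with the probability in (\ref{eq:noexit}). For either call, the term $Y$ in Lemma~\ref{lem:settle}(ii) has conditional mean $O_d(s^{-2})$. Thus
\begin{equation}
\label{eq:second}
s^2\,\E(\tau-\tau_0)\le c(\eta)\kappa^{-2}+O_d(\eta)+o(1).
\end{equation}
Since $I_t$ is bounded and $\gamma_i'\to\gamma_i$ as $d\to0$, choosing the parameters in the stated order turns (\ref{eq:first}) and (\ref{eq:second}) into (\ref{eq:upper}).
\end{proof}

\begin{remark}
\label{rem:weak}
The gain enters (\ref{eq:model}) only through $\alpha e_t$. After rescaling, Theorem~\ref{thm:fast} therefore also covers a fixed gain, such as $\alpha=-1$, with a watermark of small amplitude. For a fixed covariance, $I_t$ converges, so $J_\tau$ is asymptotically proportional to the number of samples. Under drift, $J_\tau$ weights each sample by the information it carries.
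\end{remark}

\begin{remark}
The benchmark (\ref{eq:wald}) applies to every detector that guarantees the given error rates over the class (\ref{eq:attack}), because that class contains the matched attack. A detector designed for a narrower class of attacks may be faster.
\end{remark}

\section{An Example}
\label{sec:example}

In the lane-keeping and speed control model of \cite{olfat}, we have $k=0$ and
\[
H=CB=\begin{bmatrix}\frac1{400}&\frac1{2400}&0\\0&0&\frac1{800}\end{bmatrix}^\T.
\]
The uncertainty set there is the convex hull of four affinely independent diagonal $3\times3$ matrices, so it contains a segment in the direction $I$. By Lemma~\ref{lem:window}, a windowed test that equalizes both error rates over this set detects the matched attack no more often than it raises false alarms.

In contrast, Theorem~\ref{thm:main} applies to
\[
\beta(\alpha)=0.01+0.98\min(1,|\alpha|).
\]
The resulting detector has a false alarm rate of exactly $1\%$. It detects each replay or simulation attack with probability exactly $99\%$. These values hold whenever the residual has finite average power, including when the covariance jumps or leaves the uncertainty set and when the noise is not Gaussian.

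Condition (\ref{eq:poly}) also separates two classical power curves. The curve of a known-variance normal test has Gaussian tails, so no exactly fair detector reproduces it on all of $\R$. A shifted and scaled Student distribution function, which is the curve of Stein's one-sided test, has polynomial tails and is attainable.

\section{Conclusion}

Sequential dynamic watermarking can give every user exactly the same false alarm and detection probabilities against gain attacks, whatever the noise, provided the residual has finite average power. Continuity and a polynomial tail condition are the only restrictions on a nonconstant power curve. Differences between sensors then appear in the duration of the test. For Gaussian noise with slow drift and weak attacks, that duration can be brought arbitrarily close to Wald's bound for known covariances.

The constructions manipulate functions on a strip, and we have not optimized their constants or implemented them. It remains open to find a finite-dimensional implementation, and to determine the optimal duration when the attack is fixed and the error rates tend to zero.

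\end{document}
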